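\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RM}{\mathrm{RM}}

\begin{document}

\title{Reed--Muller Codes Achieve the Capacity of\\ Binary Linear Fingerprinting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the fingerprinting capacity of binary linear codes, for a fixed number of pirates and a vanishing probability of misidentification, and show that Reed--Muller (RM) codes achieve it. Two scenarios are considered. Under the averaging attack with at most $t\ge2$ pirates, the capacity is $(H_t-1)/(t-1)$, where $H_t$ is the entropy of a sum of $t$ fair bits. At every smaller positive rate, the real sum of $t$ random RM codewords determines them up to order, with probability tending to one. For $t=2$ the minimum distance decoder suffices. Equivalently, almost every codeword of an RM code with limiting rate in $(0,1/2)$ is minimal. Under the marking assumption, the capacity is $1/4$ for two pirates and zero for three or more. RM codes with a secret assignment, permutation and offset achieve $1/4$ against every two-pirate attack. Along the way, we find the limiting mutual information of every memoryless channel with finite output whose $t$ binary inputs are drawn independently from one constant-rate RM code. No channel symmetry or dither is needed. Our bounds on the misidentification probability decay polynomially in the length, and only the two-pirate averaging decoder is shown to be efficient.
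\end{abstract}

\section{Introduction}

In digital fingerprinting, a distributor hides a different binary word in each licensed copy of its data. A coalition of users, called \emph{pirates}, combines its copies into a forgery, and the distributor has to name one member of the coalition \cite{BS}. The highest rates in the literature come from unstructured random codes \cite{Tardos,ABD,AT,HM}, while concatenated algebraic constructions such as \cite{BBK} have much lower rates. Lin, Shahmohammadi and El Gamal \cite{LSE} proposed to use ordinary linear channel codes instead. They analyzed random ensembles and simulated particular codes. Their work raises two questions: what is the best rate of a linear fingerprinting code, and does a standard code reach it? We answer both questions for both of their attack models.

The first model is the \emph{averaging attack}. In \cite{LSE}, random linear codes achieve rate $1/2$ against two pirates, and i.i.d.\ codes achieve $0.3113$ against three and $2^{-(t-1)}$ against $t$. A repeat-accumulate code is simulated at rate $1/3$ for $t=2$. The limit $1/2$ for linear codes also appears in unsourced multiple access \cite{LP}, and nonlinear constructions are discussed in \cite{Vor}. We show that the capacity of linear codes is
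\[
C_t=\frac{H_t-1}{t-1},\qquad H_t=H\big(\mathrm{Binomial}(t,1/2)\big),
\]
and that RM codes achieve it. Here $C_2=1/2$, $C_3\approx0.4056$, and $C_t\sim(\log t)/(2t)$. For $t=2$ this is a statement about minimal codewords, whose role in fingerprinting was noted in \cite{AB}. Ashikhmin and Barg \cite{AshB} studied them in random linear codes and in second-order RM codes, and Agrell \cite{Agrell} singled out $1/2$ as the critical rate. We prove that $1/2$ is the threshold for RM codes of constant rate.

The second model allows every attack that obeys the \emph{marking assumption} \cite{BS}. For two pirates, \cite{LSE} proves that rate $0.188$ is achievable with random linear codes, and simulates rate $1/9$ against a memoryless attack. Unstructured random codes achieve $1/4$ \cite{ABD}. We show that scrambled RM codes achieve $1/4$ against every attack, and that no linear code does better with any decoder.

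It is known that RM codes achieve capacity on erasure channels \cite{KKMPSU} and on symmetric channels \cite{RP,AS,Yet}. Their rate region is also known for two-user channels with noise added modulo two \cite{ASAU}. Channels without symmetry have been treated by adding a random coset \cite{PKCR}. These results do not apply to collusion. When two pirates average their words, the erased positions form the support of the modulo-two sum of those words. The erasure pattern is therefore a codeword of the very code being decoded, and a common coset cancels from it. Moreover, the channel cannot tell the pirates apart, so the decoder must rule out solutions that exchange them on only a part of the block.

We keep the outline of Abbe and Sandon \cite{AS}, also used in \cite{ASAU}. An entropy deficit gives a weak estimate of one symbol, which is then boosted by using the nesting of RM codes \cite{RP}. Three further arguments are needed here. First, the weak estimate survives when the channel output on a large flat is replaced by the input on a small one. Adding the indicator of the large flat then supplies the symmetry that the channel lacks. Second, we prove a boosting inequality that holds when the interference is itself an RM codeword. Third, a chain rule argument shows that any two solutions differ by one global permutation of the pirates.

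Section~\ref{sec:not} fixes the model. Section~\ref{sec:chan} studies a general channel whose inputs share an RM code. Sections~\ref{sec:avg} and~\ref{sec:mark} treat the two attacks, and Section~\ref{sec:con} concludes. Two supporting proofs are given in the appendices.

\section{Notations and Problem Statement}\label{sec:not}

Logarithms are to base two, $h$ is the binary entropy function, and $|\cdot|$ applied to a vector is its Hamming weight.

A fingerprinting code for $M$ users consists of a random secret key and, for each key, an injective encoder $\{1,\dots,M\}\to\F^n$ and a decoder that outputs one user. Its rate is $(\log M)/n$. The code is \emph{linear} if, for every key, the set of fingerprints is a coset of a binary linear code. Under the averaging attack, the forgery is the real average of the pirates' fingerprints. It makes no difference whether the alphabet is written as $\{0,1\}$ or $\{\pm1\}$. Under the marking assumption, the forgery is any randomized function of their fingerprints that is binary and agrees with them wherever they all agree. Let $P_{\rm mis}$ be the probability of accusing a user outside the coalition, maximized over the nonempty coalitions of size at most $t$ and the permitted attacks.

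\begin{definition}
The \emph{linear capacity} of an attack model is the supremum of the limiting rates of sequences of linear fingerprinting codes with $n\to\infty$ and $P_{\rm mis}\to0$.
\end{definition}

Unlike the ensemble capacity of \cite{LSE}, this definition covers all linear codes and all decoders. It also includes the smaller coalitions, and does not require exponential decay of the error.

The code $\RM(r,m)$ consists of the polynomials of degree at most $r$ on $\F^m$. It has length $n=2^m$ and dimension $k=\sum_{i\le r}\binom mi$. By \emph{RM codes of rate $R$}, where $0<R<1$, we mean a sequence with $m\to\infty$ and $k/n\to R$. Such a sequence exists for every $R$, and it has $r=m/2+O(\sqrt m)$. Lowering $m$ by $o(\sqrt m)$ with $r$ unchanged does not affect the limiting rate.

Throughout, $X=(X^1,\dots,X^t)$ consists of independent uniform codewords, and $X_u\in\F^t$ is its value at the point $u\in\F^m$. A $d$-flat is an affine subspace of dimension $d$. Points are ordered as binary integers, and $X_{<u}$ denotes the values that precede $u$. We use the following elementary facts \cite{MS}.
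\begin{itemize}
\item[(F1)] The code is invariant under affine bijections of $\F^m$. The restriction of a uniform codeword to a $d$-flat is uniform in $\RM(r,d)$.
\item[(F2)] The indicator of a flat of codimension $r$ is a codeword. Every codeword sums to zero on every $(r+1)$-flat. Any fewer than $2^{r+1}$ symbols of a uniform codeword are independent fair bits.
\item[(F3)] Index both points and monomials by subsets of $\{1,\dots,m\}$. On a down-closed family of subsets, the values and the coefficients of a polynomial determine each other. Since the coefficients are independent, the restrictions of $X$ to two coordinate subspaces are independent given its restriction to their intersection.
\item[(F4)] If $|u|\ge d$, there is a $d$-flat through $u$ whose other points all precede $u$. It is obtained by letting $d$ of the ones of $u$ vary.
\end{itemize}
We also use the following consequence of the chain rule:
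\begin{equation}\label{eq:han}
\sum_{u\in G}H(T_u\mid T_{G\setminus u},B)\le H(T_G\mid B).
\end{equation}
Finally, the best guess of a bit errs with probability at most half its conditional entropy.

\section{Channels with a Shared Reed--Muller Code}\label{sec:chan}

Let $Y$ be the output of a memoryless channel with input alphabet $\F^t$, finite output alphabet, and input $X$. We write $Y_u$ as a function of $X_u$ and of a noise variable $\xi_u$. The $\xi_u$ are i.i.d., finite-valued, and independent of $X$. For a space $\Lambda$ of linear forms on $\F^t$, let $\Lambda X$ list the values of these forms at all points, and put
\[
I_\Lambda=I(X_0;Y_0\mid\Lambda X_0),\qquad \eta=2^{m^{3/4}}=n^{o(1)}.
\]
The main result of this section says that some linear combinations of the inputs can be decoded to a short list, and that the rest carry as much information as uncoded bits.

\begin{theorem}\label{thm:list}
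Fix $t$, $\delta>0$, and RM codes of rate $R\in(0,1)$. For all large $m$ and every channel as above, there are a space $\Lambda$ and lists $\mathcal L(y)$ such that
\begin{enumerate}
\item $I(X;Y\mid\Lambda X)\ge n(I_\Lambda-\delta)$;
\item $\Lambda X\in\mathcal L(Y)$ with probability at least $1-t2^{-m^2}$;
\item each list has at most $2^\eta$ members, and two distinct members differ at no fewer than $n/\eta$ points.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first is the boosting inequality. Write $\F^m=\F^{m-j}\times\F^j$ and $Z_u=(X_u,\xi_u)$. For a linear map $A:\F^{m-j}\to\F^j$, let $Z^A=(Z_{(u,Au)})_{u\in\F^{m-j}}$. By (F1), each $Z^A$ is a copy of the model in dimension $m-j$.

\begin{lemma}\label{lem:boost}
Fix $\gamma>0$. Let $m$ be large, $r\ge m/3$, and $m^{1/4}\le j<m$. Let $\psi$ be a $[-1,1]$-valued function of the model in dimension $m-j$ that does not depend on $\xi_0$. Put $\mu(a)=\E[\psi\mid X_0=a]$, and let $\bar\psi$ be the average of $\psi(Z^A)$ over all $A$. Then
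\[
P\big(|\bar\psi-\mu(X_0)|>\gamma\big)\le2^{-m^3}.
\]
The required size of $m$ depends only on $\gamma$.
\end{lemma}

The proof is in Appendix~\ref{app:boost}.

The second lemma shows that what a small flat reveals about a symbol can also be learned from a sparse sample of a somewhat larger flat. Fix a subspace $F$ of codimension $r$ and let $B=(Y_{F^c},\Lambda X)$. Let $G\subseteq F$ be a subspace of dimension $i$, and let $S$ contain each point of $G\setminus0$ independently with probability $p$. Define
\[
e_i(p)=H(X_0\mid B,S,X_S).
\]
By (F1), the same number results from any point, $i$-flat and flat of codimension $r$ that are nested in this way. It is nonincreasing in both $i$ and $p$.

\begin{lemma}\label{lem:thin}
If $0<p\le1$ and $d,\ell$ are positive integers with $3^\ell d\le\dim F$, then
\[
e_{3^\ell d}(p)\le e_d(1)+\frac tp\Big(\frac1\ell+\exp(-d/6)\Big).
\]
\end{lemma}

\begin{IEEEproof}
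Let $G\subseteq F$ have dimension $3i$. We expand $H(X_G\mid B)$ by the chain rule in two orders. If the points are revealed at independent uniform times in $[0,1]$, the result is $|G|\int_0^1e_{3i}(q)\,dq$. Now identify $G$ with $\F^{3i}$ and use the integer order. By (F4), every point of weight at least $i$ contributes at most $e_i(1)$. By Hoeffding's inequality, the other points form a fraction at most $\exp(-i/6)$. Hence
\[
\int_0^1e_{3i}(q)\,dq\le e_i(1)+t\exp(-i/6).
\]
Since $0\le e_i(1)\le t$, some $i\in\{d,3d,\dots,3^{\ell-1}d\}$ has $e_i(1)-e_{3i}(1)\le t/\ell$. For this $i$,
\[
p\,\big(e_{3i}(p)-e_{3i}(1)\big)\le\int_0^1\big(e_{3i}(q)-e_{3i}(1)\big)\,dq\le\frac t\ell+t\exp(-d/6).
\]
The lemma follows from $e_{3^\ell d}(p)\le e_{3i}(p)$ and $e_{3i}(1)\le e_d(1)$.
\end{IEEEproof}

The first expansion is the area theorem \cite{AKtB}. The lemma is modeled on the fact that the remote past of a stationary process has zero entropy \cite{RS}.

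The third lemma finds one new decodable form. Call a set $D\subseteq\F^m$ a \emph{$d$-stopping set} if no $d$-flat meets it in exactly one point. A nonempty $d$-stopping set satisfies
\begin{equation}\label{eq:stop}
\min_{u\in D}|u|<d\qquad\text{and}\qquad|D|\ge n2^{-d}.
\end{equation}
The first property follows by applying (F4) to the earliest point of $D$. For the second, a random $d$-flat through a point of $D$ must contain another point of $D$, and it contains each one with probability at most $2^d/n$.

\begin{lemma}\label{lem:form}
Fix $t$, $\delta>0$, and RM codes of rate $R$. Let $m$ be large, $j=\lceil m^{1/4}\rceil$, and $m_0=m-2j$. Suppose that, in dimension $m_0$ with the same degree $r$,
\[
I(X;Y\mid\Lambda X)\le2^{m_0}(I_\Lambda-\delta).
\]
Then there are a form $\lambda\notin\Lambda$, an integer $d=O(m^{2/3})$, and a set $\mathcal G$ of realizations of $(X,Y)$ in dimension $m$, with $P(\mathcal G)\ge1-2^{-m^2}$, such that the following holds. If $(x,y),(x',y)\in\mathcal G$ and $\Lambda x=\Lambda x'$, then $\{u:\lambda x_u\ne\lambda x'_u\}$ is a $d$-stopping set. All constants are independent of the channel.
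\end{lemma}

\begin{IEEEproof}
Write $V=\Lambda X$ and $\tau=t-\dim\Lambda$. Steps 1 and 2 take place in dimension $m_0$.

\emph{Step 1: A weak estimate that avoids a large flat.}
The hypothesis, the chain rule and data processing give
\begin{equation}\label{eq:bend}
2^{m_0}\delta\le\sum_uI(Y_u;Y_{<u},V\mid V_u)\le\sum_u\big[\tau-H(X_u\mid Y_{<u},V)\big].
\end{equation}
Let $d_0=\lceil m^{2/3}\rceil$. Let $G_u$ be the flat through $u$ in which the $d_0$ least significant coordinates vary. Let $F_u$ be the flat in which, in addition, all the other zero coordinates of $u$ vary. Every point of $F_u\setminus G_u$ comes after $u$.

The codimension of $F_u$ is the number of ones among the top $m_0-d_0$ coordinates of $u$. Since $r=m/2+O(\sqrt m)$, it is at most $r$ for all but an $o(1)$ fraction of the points. For such a point, shrink $F_u$ to a flat of codimension exactly $r$ that still contains $G_u$. Then $Y_{<u}$ is a function of $Y_{F_u^c}$, $X_{G_u\setminus u}$ and independent noise, so $H(X_u\mid Y_{<u},V)\ge e_{d_0}(1)$. By \eqref{eq:bend}, $e_{d_0}(1)\le\tau-\delta+o(1)$.

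Put $p=2^{-t-2}/t$, $\ell=\lceil4t/(p\delta)\rceil$ and $d_1=3^\ell d_0$. For large $m$, Lemma~\ref{lem:thin} gives
\[
H(X_0\mid O)\le\tau-\delta/2,\qquad O=(Y_{F^c},V,S,X_S),
\]
where $S$ is a $p$-sample of $G\setminus0$ and $G\subseteq F$ has dimension $d_1$. From now on the sampling indicators are included in the noise variables $\xi_u$.

\emph{Step 2: Symmetry.}
Let $\psi_\lambda=\E[(-1)^{\lambda X_0}\mid O]$. By Parseval's identity and Jensen's inequality,
\[
\sum_\lambda\E\psi_\lambda^2=2^t\,\E\sum_aP(X_0=a\mid O)^2\ge2^{t-H(X_0|O)}\ge|\Lambda|\,2^{\delta/2}.
\]
The forms in $\Lambda$ contribute $|\Lambda|$. Hence some $\lambda\notin\Lambda$ has
\[
\beta:=\E\psi_\lambda^2\ge\beta_0:=2^{-t}(2^{\delta/2}-1).
\]
Fix $a\in\F^t$, and add $a$ to $X_u$ at every $u\in F$. By (F2), this preserves the law of $(X,\xi)$. It leaves $Y_{F^c}$ and $S$ unchanged, so it transforms $O$ by a bijection that depends only on $a$. It also replaces $X_0$ by $X_0+a$. Therefore it multiplies $\psi_\lambda$ by $(-1)^{\lambda a}$. Since $\E[\psi_\lambda(-1)^{\lambda X_0}]=\beta$, we obtain
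\[
\E[\psi_\lambda\mid X_0=a]=\beta(-1)^{\lambda a}\qquad\text{for every }a.
\]

\emph{Step 3: First boosting.}
Pass to dimension $m-j$, and put $\tilde F=F\times\F^j$ and $\tilde G=G\times\F^j$. Apply Lemma~\ref{lem:boost} to $\psi_\lambda$ with $\gamma=\beta_0/2$. It shows that $\lambda X_0$ can be computed from $Y_{\tilde F^c}$, $V$, and the values of $X$ on a $p$-sample of $\tilde G$, with error probability at most $2^{-(m-j)^3}$. Translations by points of $\tilde G$ preserve $\tilde F$ and $\tilde G$, so the same data determine $\lambda X$ on all of $\tilde G$. By Fano's inequality,
\[
H(\lambda X_{\tilde G}\mid Y_{\tilde F^c},V)\le tp\,|\tilde G|+o(1).
\]
By \eqref{eq:han} and the same translation invariance,
\[
H(\lambda X_0\mid Y_{\tilde F^c},V,\lambda X_{\tilde G\setminus0})\le tp+o(1)\le2^{-t-1}.
\]
The best guess of $\lambda X_0$ from these observations errs with probability at most $2^{-t-2}$. Given any value of $X_0$, it errs with probability at most $1/4$.

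\emph{Step 4: Second boosting.}
Apply Lemma~\ref{lem:boost} with $\gamma=1/4$ to this guess, written as $\pm1$. In dimension $m$ we get a subspace $\hat G$ of dimension $d=d_1+2j$, and a rule that computes $\lambda X_0$ from $(Y,V,\lambda X_{\hat G\setminus0})$ with error probability at most $2^{-m^3}$.

Let $\mathcal G$ be the event that the rule is correct after every affine change of coordinates. There are at most $2^{m^2+m}$ such changes, so $P(\mathcal G)\ge1-2^{-m^2}$. Take two realizations in $\mathcal G$ with the same $Y$ and $V$. If their values of $\lambda X$ agree at all but one point of a $d$-flat, the rule shows that they agree at that point too.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:list}]
We first compare neighboring dimensions. If $J$ is a hyperplane, then $I(X_J;X_{J^c})=t\binom{m-1}r$. By data processing and subadditivity,
\[
H(Y,\Lambda X)\ge2H(Y_J,\Lambda X_J)-t\tbinom{m-1}r,\qquad H(\Lambda X)\le2H(\Lambda X_J).
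\]
Thus lowering the dimension by one raises the per-symbol value of $I(X;Y\mid\Lambda X)$ by at most $O(m^{-1/2})$. Consequently, if property 1 fails for $\Lambda$, then the hypothesis of Lemma~\ref{lem:form} holds with $\delta/2$.

Start from $\Lambda=0$, and adjoin the form given by Lemma~\ref{lem:form} as long as property 1 fails. This stops after at most $t$ steps, since $I_\Lambda=0$ for the full space. Let $\mathcal L(y)$ consist of the values $\Lambda x$ for which $(x,y)$ lies in all the sets $\mathcal G$ obtained. Property 2 follows.

Given two distinct members of a list, consider the first adjoined form on which they differ. They differ in that form on a nonempty $d$-stopping set, with $d=O(m^{2/3})$. By \eqref{eq:stop}, they differ at no fewer than $n/\eta$ points, and at some point of weight $O(m^{2/3})$. A member is therefore determined by its values at $m^{O(m^{2/3})}\le\eta/t$ fixed points. This proves property 3.
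\end{IEEEproof}

\begin{corollary}\label{cor:mi}
For RM codes of rate $R\in(0,1)$ and every memoryless channel with input alphabet $\F^t$ and finite output alphabet,
\[
\lim_{m\to\infty}\frac1nI(X;Y)=\min_\Lambda\,[R\dim\Lambda+I_\Lambda].
\]
\end{corollary}

\begin{IEEEproof}
For every $\Lambda$, we have $I(X;Y)=k\dim\Lambda-H(\Lambda X\mid Y)+I(X;Y\mid\Lambda X)$. The last term is at most $nI_\Lambda$, which gives the upper bound. For the space in Theorem~\ref{thm:list}, Fano's inequality gives $H(\Lambda X\mid Y)\le2\eta$, and property 1 gives the lower bound.
\end{IEEEproof}

The upper bound holds for every shared linear code. Thus RM codes are asymptotically optimal among linear codes on all these channels at once.

\section{The Averaging Attack}\label{sec:avg}

A coalition of size $t$ produces, up to scaling, the output $Y_u=|X_u|$. Appendix~\ref{app:rate} shows that for this channel
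\begin{equation}\label{eq:rate}
I_\Lambda\ge C_t\,(t-\dim\Lambda)\quad\text{for all }\Lambda,\qquad C_t\le C_s\quad\text{for }2\le s\le t.
\end{equation}
Theorem~\ref{thm:list} then supplies a short list. The main task is to show that there is only one solution, up to order.

\begin{theorem}\label{thm:avg}
For every fixed $t\ge2$, the linear capacity under the averaging attack is $C_t$. For RM codes of rate $R\in(0,C_t)$, the real sum of $t$ independent uniform codewords determines them up to order with probability $1-O(n^{-1/14})$, and $P_{\rm mis}=O(n^{-1/14})$.
\end{theorem}

\begin{IEEEproof}

\noindent\textbf{Encoder:} Assign all $2^k$ codewords to the users by a uniformly random bijection. If the error is averaged over coalitions, as in \cite{LSE}, any fixed bijection will do.

\noindent\textbf{Decoder:} Let $s+1$ be the number of distinct values in the forgery. Find $s$ codewords whose average is the forgery, and accuse the owner of one of them.

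\noindent\textbf{Achievability:} Up to total variation distance $t^22^{-k}$, the pirates hold independent uniform codewords. By pairwise independence, each value in $\F^t$ occurs at least $2^{-t-1}n$ times in $X$ with probability $1-O(1/n)$. The same holds for smaller coalitions, so the decoder finds the coalition size. One pirate is traced trivially, and by \eqref{eq:rate} the argument below applies to every size from $2$ to $t$. We give it for size $t$.

Apply Theorem~\ref{thm:list} with $\delta=(C_t-R)/2$. Since $I(X;Y\mid\Lambda X)\le k(t-\dim\Lambda)$, property 1 and \eqref{eq:rate} force $\Lambda$ to be the full space. Hence $H(X\mid Y)\le2\eta$. The same bound holds in dimension $m-1$.

Let $X'$ be uniform among the tuples of codewords with the same output $Y$ as $X$. Then $(X',Y)$ has the law of $(X,Y)$, and the law of $(X,X')$ is affine invariant. We show that $X'$ is a reordering of $X$ with high probability.

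\emph{Step 1: The dependence of $X'$ on $X$ is local.}
Let $G$ be a coordinate subspace of dimension $g=\lfloor m/4\rfloor$. For each coordinate hyperplane $J\supseteq G$,
\[
H(X'_G\mid X_J)\le H(X'_J\mid Y_J)\le2\eta.
\]
For any random variable $T$ and coordinate subspaces $J$ and $K$, fact (F3) gives
\[
I(T;X_J\mid X_{J\cap K})\le I(T,X_K;X_J\mid X_{J\cap K})=I(T;X_J\mid X_K)\le H(T\mid X_K).
\]
Therefore $H(T\mid X_{J\cap K})\le H(T\mid X_J)+H(T\mid X_K)$. Intersecting the hyperplanes one at a time, we get $H(X'_G\mid X_G)\le2m\eta$. By \eqref{eq:han} and affine invariance,
\[
H(X'_u\mid X'_{G\setminus u},X_G)\le2m\eta\,2^{-g}
\]
for every $g$-flat $G$ and every $u\in G$. At most $n\exp(-m/8)$ points have weight below $g$. So (F4) gives, for large $m$,
\[
\Delta:=\sum_uH(X'_u\mid X_{\le u},X'_{<u})\le n\big(2m\eta2^{-g}+t\exp(-m/8)\big)\le n^{5/6}.
\]

\emph{Step 2: Most distances are preserved.}
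By the chain rule,
\[
tk=H(X)\le H(X,X')=\Delta+\sum_uH(X_u\mid X_{<u},X'_{<u}).
\]
The terms with $|u|>r$ vanish, by (F2) and (F4). Each of the other $k$ terms is at most $t$, so their shortfalls from $t$ sum to at most $\Delta$. There are $\binom{m-1}r\ge n/m$ points of weight $r$ whose least significant bit is zero. One of them, $u$, therefore satisfies
\begin{equation}\label{eq:fresh}
t-H(X_u\mid X_{<u},X'_{<u})\le mn^{-1/6}.
\end{equation}

Let $w$ be the successor of $u$, so that $|w|=r+1$. The $(r+1)$-flat of points coordinatewise below $w$ consists of $w$, $u$, and points that precede $u$. By (F2), both $X_u+X_w$ and $X'_u+X'_w$ are functions of $(X_{<u},X'_{<u})$. Call a pair of points $(u,w)$ \emph{bad} if
\[
|X_u+X_w|\ne|X'_u+X'_w|.
\]
If $X_u=0$, then $Y_u=0$ and $X'_u=0$, and both sides equal $Y_w$. So whenever $(X_{<u},X'_{<u})$ makes our pair bad, it excludes the value $X_u=0$. The left side of \eqref{eq:fresh} is thus at least
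\[
P\big((u,w)\text{ is bad}\big)\,\log\frac{2^t}{2^t-1}.
\]
Hence this probability is at most $n^{-1/7}$ for large $m$. The affine group is doubly transitive, so the bound holds for every pair of distinct points.

\emph{Step 3: One permutation accounts for every point.}
With probability $1-O(n^{-1/14})$, there are at most $n^{2-1/14}$ bad pairs and every value occurs at least $2^{-t-1}n$ times in $X$. Assume this. For $b\in\F^t$, let $\sigma(b)$ be the most frequent value of $X'_u$ among the points with $X_u=b$. The set
\[
N_b=\{u:X_u=b,\ X'_u=\sigma(b)\}
\]
has at least $2^{-2t-1}n$ points. Each product $N_b\times N_{b'}$ then contains a pair that is not bad. So $\sigma$ is an isometry of the Hamming cube. It fixes $0$, and is therefore a permutation of the $t$ coordinates.

A point with $X_u=b$ and $X'_u\ne\sigma(b)$ forms a bad pair with every point of $N_b$. Hence $X'$ and $\sigma X$ differ at no more than $2^{2t+1}n^{13/14}<n/\eta$ points. By property 2 of Theorem~\ref{thm:list}, the list $\mathcal L(Y)$ contains $X'$ and all $t!$ reorderings of $X$, except with probability $O(2^{-m^2})$. Property 3 then gives $X'=\sigma X$.

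Finally, if some solution is not a reordering of $X$, then $X'$ is such a solution with conditional probability at least $1/(t!+1)$. Such a solution therefore exists with probability $O(n^{-1/14})$.

\noindent\textbf{Converse:} Take any linear codes with $M=2^k$, positive limiting rate, and $P_{\rm mis}\to0$. Let $X$ hold the fingerprints of $t$ independent uniform users, and let $Y$ be their real sum. All entropies are conditioned on the key.

From $Y$ we can run the decoder, subtract the fingerprint of the accused user, and repeat. If the users are distinct, this recovers all of them unless the decoder fails on one of the subcoalitions. That has probability at most $2^tP_{\rm mis}$. By Fano's inequality, $H(X\mid Y)=o(n)$. Let $V=X^1+\dots+X^t$ modulo two. Then
\[
(t-1)k=H(X\mid V)\le H(Y\mid V)+o(n)\le n(H_t-1)+o(n).
\]
For the last step, a coordinate that is not constant on the code contributes at most $H(Y_u\mid V_u)=H_t-1$, and a constant coordinate contributes zero.
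\end{IEEEproof}

For two pirates, the theorem is a statement about a single codeword. A nonzero codeword $c$ is \emph{minimal} if $0$ and $c$ are the only codewords supported inside the support of $c$.

\begin{corollary}\label{cor:min}
In RM codes of rate $R\in(0,1/2)$, all but a fraction $O(n^{-1/14})$ of the codewords are minimal, and the minimum distance decoder traces a two-pirate averaging attack with error probability $O(n^{-1/14})$. For $R\in(1/2,1)$, the fraction of minimal codewords tends to zero.
\end{corollary}

\begin{IEEEproof}
The word $c=X^1+X^2$ is uniform. If a codeword $a\ne0,c$ is supported inside the support of $c$, then $(X^1+a,X^2+a)$ has the same real sum as $X$ and is not a reordering of it. So the first claim follows from Theorem~\ref{thm:avg}. The codewords nearest to the average are those that agree with $X^1$ outside the support of $c$. When $c$ is minimal, these are $X^1$ and $X^2$, and Gaussian elimination finds them. For the last claim, a minimal codeword has weight at most $n-k+1$ by a dimension count, whereas almost all codewords have weight $n/2+o(n)$.
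\end{IEEEproof}

Intuitively, an RM code handles the support of one of its own random codewords as well as it handles independent erasures, apart from one unavoidable bit. For these codes, this justifies the comparison with the erasure channel made in \cite{LSE}.

\section{The Marking Assumption}\label{sec:mark}

We now let two pirates use any strategy. The decoder below first turns the binary forgery into an approximate real linear combination of their fingerprints, and then applies Corollary~\ref{cor:min}.

\begin{theorem}\label{thm:mark}
Under the marking assumption, the linear capacity is $1/4$ for $t=2$ and zero for $t\ge3$. For $t=2$, RM codes of any rate $R\in(0,1/4)$, with a secret assignment, coordinate permutation and offset, have $P_{\rm mis}=O(n^{-1/14})$.
\end{theorem}

\begin{IEEEproof}
Let $t=2$ and $c=X^1+X^2$. Under the law $P_\alpha$, each $Y_u$ independently equals $X^1_u$ with probability $\alpha_1=1-\alpha$ and $X^2_u$ with probability $\alpha_2=\alpha$. Let $\mathcal A$ be the finite set of fractions in $[0,1]$ with denominator at most $n$. Put $\delta=(1-4R)/4$ and $j=\lceil m^{1/4}\rceil$.

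We first build a predictor in dimension $m-j$, where the code has length $n_0$ and dimension $k_0$. Given $X$, the word $Y$ takes at most $2^{|c|}$ values. So for every mixture of the laws $P_\alpha$,
\[
H(Y)\le2k_0+n_0/2\le(1-\delta)n_0.
\]
By \eqref{eq:han} and translation invariance, $Y_0$ can be guessed from the other outputs with error probability at most $(1-\delta)/2$. The minimax theorem now gives a single function $\psi$ of those outputs, with values in $[-1,1]$, such that
\begin{equation}\label{eq:pred}
\E_\alpha\big[\psi\,(-1)^{Y_0}\big]\ge\delta\qquad\text{for all }\alpha\in\mathcal A.
\end{equation}

Complementing both codewords complements $Y$. We may therefore replace $\psi$ by its odd part under complementation. Then $\mu(a)=\E_\alpha[\psi\mid X_0=a]$ changes sign when $a$ is complemented, so
\[
\mu(a)=\mu_1(-1)^{a_1}+\mu_2(-1)^{a_2}
\]
for some $\mu_1,\mu_2$ that depend on $\alpha$. Inequality \eqref{eq:pred} reads $\alpha_1\mu_1+\alpha_2\mu_2\ge\delta$. In particular, $\max_i|\mu_i|\ge\delta$.

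We also need a constant $\alpha_*>0$ such that
\begin{equation}\label{eq:share}
|\mu_i|\ge\delta/2\quad\Longrightarrow\quad\alpha_i\ge\alpha_*.
\end{equation}
To see this, use an information set of $X^i$ and translation invariance:
\[
k_0\,I(X^i_0;Y)\le I(X^i;Y)\le H(Y\mid X^{3-i})\le n_0\,h(\alpha_i/2).
\]
Pinsker's inequality gives $\mu_i^2\le2I(X^i_0;Y)$, and \eqref{eq:share} follows.

\noindent\textbf{Encoder:} Assign the codewords by a uniformly random bijection. Apply one uniformly random permutation to their coordinates, and add one uniformly random vector to all of them.

\noindent\textbf{Decoder:} Remove the offset and the permutation from the forgery to obtain $Y$. For each point $u$, translate $u$ to the origin and let $\nu_u$ be the average $\bar\psi$ of Lemma~\ref{lem:boost}. Let $E=\{u:|\nu_u|>\delta/4\}$. Find a codeword $z$ with $(-1)^{z_u}=\operatorname{sign}\nu_u$ on $E$. Accuse the owner of $z$ or of its complement, whichever is nearer to $Y$.

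\noindent\textbf{Achievability:} As before, we may take the two codewords to be independent. Because of the offset, the pirates' view depends on $X$ and the permutation only through the image of the support of $c$. Suppose they follow the second fingerprint at $w$ of these positions. Given $X$ and $w$, the support of $Y+X^1$ is then a uniform subset of size $w$ of the support of $c$.

This is the law under $P_\alpha$, with $\alpha=w/|c|$, conditioned on an event of probability at least $1/(n+1)$. Apply Lemma~\ref{lem:boost} and sum over $u$, $w$ and $|c|$. Except with probability $(n+1)^42^{-m^3}$,
\[
|\nu_u-\mu(X_u)|\le\delta/4\qquad\text{for all }u,
\]
where $\mu$ corresponds to $\alpha=w/|c|$. By Corollary~\ref{cor:min} and Chebyshev's inequality, we may also assume that $c$ and its complement are minimal, and that $(1-\alpha_*)|c|<n/2$.

Say $|\mu_1|\ge|\mu_2|$, the other case being symmetric. On $E$, the sign of $\nu_u$ is that of $\mu(X_u)$, and hence that of $\mu_1(-1)^{X^1_u}$. So $X^1$ or its complement is a valid choice of $z$. The set $E$ contains all points with $|\mu(X_u)|=|\mu_1|+|\mu_2|$, and so contains the support of $c$ or of its complement. By minimality, every valid $z$ equals some $X^i$ or its complement.

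If $|\mu_2|<\delta/2$, then $E$ is the whole space and $i=1$. Thus $|\mu_i|\ge\delta/2$ in all cases. By \eqref{eq:share}, the distance from $Y$ to $X^i$ is $(1-\alpha_i)|c|<n/2$, so the decoder accuses pirate $i$. A lone pirate corresponds to $w=0$ with a fictitious partner, and then \eqref{eq:share} forces $i=1$.

\noindent\textbf{Converse for $t=2$:} Take any linear codes with $M=2^k$, positive limiting rate, and $\varepsilon=P_{\rm mis}\to0$. Let a uniform pair of users flip a fair coin wherever their words differ. Fix a key for which the error is at most $\varepsilon$. Translate the codebook to a linear code $\mathcal C$ and delete its constant coordinates, which can only raise the rate. The pirates hold $x$ and $x+c$, and output $y=x+e$. Here $x\in\mathcal C$ and $c\in\mathcal C\setminus0$ are uniform, and $e$ is uniform among the words supported inside the support of $c$.

Let $\hat x(y)$ be the accused codeword. From each coset of $\mathcal C$ choose a uniform element $y'$, and put $y'+\hat x(y')$ into a set $L$. Given $(c,e)$, the forgery is uniform on $e+\mathcal C$. So some choice of $L$, which has one element in each coset, satisfies
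\[
P(e\in L\ \text{or}\ e+c\in L)\ge1-\varepsilon.
\]
Given $c$, these two events are disjoint and have the same probability $q(c)$. Hence $P(q(c)<1/4)\le2\varepsilon$.

Fix a small $\gamma>0$. Since $\E|c|\ge n/2$, we have $P(|c|\ge(1/2-\gamma)n)\ge\gamma$. For large $n$, a fraction at least $\gamma/2$ of the words $c$ therefore have both this weight and $q(c)\ge1/4$. Let $L^+$ be the set of words within distance $n^{2/3}$ of $L$. For each such $c$, the bounded differences inequality gives $P(e\in L^+\mid c)=1-o(1)$. So at least $2^{|c|}/5$ words $e$ satisfy both $e\in L^+$ and $e+c\in L$. Any such $e$ determines $c$, because $e+c$ is the only element of $L$ in its coset. It follows that
\[
\frac\gamma{10}\,(2^k-1)\,2^{(1/2-\gamma)n}\le|L^+|\le2^{n-k+o(n)}.
\]
Thus $k/n\le1/4+\gamma/2+o(1)$, and $\gamma$ is arbitrary.

\noindent\textbf{Converse for $t\ge3$:} We use the attack of \cite{LSE}, in which three pirates output the modulo-two sum of their fingerprints. This obeys the marking assumption and yields another fingerprint. For a uniform triple, given the key and the forgery, each pirate is uniform over the remaining $M-1$ fingerprints. Every decoder therefore succeeds with probability at most $3/(M-1)$.
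\end{IEEEproof}

\section{Conclusion}\label{sec:con}

We determined the capacity of binary linear fingerprinting codes under the averaging attack and under the marking assumption, and showed that Reed--Muller codes achieve it whenever it is positive. The converses concern linear codes only. For two averaging pirates, the minimum distance decoder reaches capacity in polynomial time. We do not know how to implement the other decoders efficiently. We also do not know whether minimum distance decoding of RM codes reaches the rate $1-h(1/4)$ that \cite{LSE} obtains with random codes under the marking assumption.

\appendices

\section{Proof of Lemma~\ref{lem:boost}}\label{app:boost}

We adapt the relative entropy proof of the tail bound for read-$k$ families \cite{GLSS}. That bound requires independent variables. Here we use the independence of the polynomial coefficients, and treat the coefficients of low degree separately.

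Let $P$ be the law of $Z$ given a fixed value of $Z_0$. Let $Q$ be $P$ conditioned on an event $\mathcal E$ of positive probability. For $T\subseteq\F^m$, let $\kappa(T)$ be the relative entropy, in nats, of the law of $Z_T$ under $Q$ with respect to its law under $P$. For the whole space it equals $\kappa=\ln(1/P(\mathcal E))$.

Fix a basis, and let $\Omega_u$ consist of $\xi_u$ and the $t$ coefficients of the monomial indexed by $u$. These variables are independent under $P$. Order them by weight. Let $\kappa_u\ge0$ be the terms of the chain rule for relative entropy in this order, so that $\sum_u\kappa_u=\kappa$. Let $D=\{u:|u|\le m/100\}$. By (F3), $\kappa(D)=\sum_{u\in D}\kappa_u$. By (F3) and convexity, $\kappa(T)\le\sum_{u\in T}\kappa_u$ for every coordinate subspace $T$. A uniform coordinate subspace of codimension $j$ contains a given $u\notin D$ with probability at most $0.99^j$. Hence
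\begin{equation}\label{eq:shearer}
\E_T\,\kappa(T)\le\kappa(D)+0.99^j\kappa.
\end{equation}

Next we bound the average of $\kappa(D)$ over bases. We have $|D|\le2^{h(0.01)m}\le2^{m/12}$. Put $N=\lfloor2^{m/10}\rfloor$. There are invertible linear maps $g_1,\dots,g_N$ for which the sets $g_i(D\setminus0)$ are disjoint, because random maps give at most $N^2|D|^2/(2^m-1)<1$ collisions on average. The sets $g_iD$ have fewer than $2^{r+1}$ points in total. By (F2), for every invertible $g$, the restrictions of $Z$ to the sets $gg_iD$ are independent under $P$. Relative entropy with respect to a product law is superadditive, so $\sum_i\kappa(gg_iD)\le\kappa$. Averaging over $g$ gives $\E_g\kappa(gD)\le\kappa/N$.

Now average \eqref{eq:shearer} over a uniform basis. The subspace $T$ becomes uniform among all subspaces of codimension $j$. The graphs $T_A$ of the linear maps $A$ form a fraction at least $\prod_{i\ge1}(1-2^{-i})>1/4$ of these subspaces. Therefore
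\[
\E_A\,\kappa(T_A)\le\theta\kappa,\qquad\theta=4\,(0.99^j+1/N).
\]
Take $\mathcal E=\{\bar\psi-\mu(X_0)>\gamma\}$. Under $P$, each $\psi(Z^A)$ has mean $\mu(X_0)$. By Pinsker's and Jensen's inequalities,
\[
\gamma\le\E_Q\bar\psi-\E_P\bar\psi\le\E_A\sqrt{2\kappa(T_A)}\le\sqrt{2\theta\kappa}.
\]
So $P(\mathcal E)\le\exp(-\gamma^2/(2\theta))$, and the lower tail obeys the same bound. Since $j\ge m^{1/4}$, the quantity $1/\theta$ grows faster than every power of $m$. This proves the lemma.

\section{Proof of \eqref{eq:rate}}\label{app:rate}

Let $B$ be uniform on $\F^t$, so that $I_\Lambda=H(|B|\mid\Lambda B)$. Let $\rho$ be the minimum of $I_\Lambda/(t-\dim\Lambda)$ over proper subspaces $\Lambda$. The function
\[
f(\Lambda)=H(|B|,\Lambda B)-\dim\Lambda-\rho\,(t-\dim\Lambda)
\]
is nonnegative. Submodularity of entropy gives
\[
f(\Lambda+\Lambda')+f(\Lambda\cap\Lambda')\le f(\Lambda)+f(\Lambda').
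\]
So the zeros of $f$ are closed under intersection. The smallest zero is proper and is invariant under permutations of the coordinates.

An invariant subspace that contains a nonconstant vector contains all vectors of even weight. The proper invariant subspaces are therefore $0$, the span of the all-one vector, and the even-weight space. Their ratios $I_\Lambda/(t-\dim\Lambda)$ are, respectively,
\[
\frac{H_t}t,\qquad\frac{H_t-1}{t-1},\qquad1-P(|B|=t/2).
\]
The second is at most the first, because $H_t\le t$. It is also at most $1/2$, because $H_2=3/2$ and $H_t\le\log(t+1)\le(t+1)/2$ for $t\ge3$. The third is at least $1/2$. Hence $\rho=C_t$.

Finally, let $\Lambda$ be spanned by the parity of the first $s$ coordinates and by each of the other $t-s$ coordinates. Its ratio is $C_s$, so $C_t\le C_s$.

\end{document}
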